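# SHARP CONDITIONS FOR THE ASYMPTOTIC EQUIVALENCE OF DENSITY ESTIMATION AND WHITE NOISE UNDER MONOTONICITY AND VARIATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason (2001) showed, under moment conditions, that i.i.d. sampling is locally asymptotically equivalent to a Gaussian experiment when the log-likelihood ratios have total variation $o(n^{-1/3})$. We ask how large this variation can be. For his Gaussian experiment the exact answer is $o(n^{-1/8})$. For white noise with drift $2\sqrt f$ it is $o((\log n)^{-1/2})$, and it is $o(1)$ if the likelihood ratios are monotone. We also find the sharp radii for weighted variation, when the likelihood ratios are bounded above.

The underlying inequality yields global results for densities on $(0,1)$ whose logarithms have a common bound and a common concave modulus of continuity $\omega$. For monotone densities, equivalence to white noise holds for every $\omega$. For unimodal densities it holds if and only if $\omega(t)^2\log(1/t)\to0$. Under a bound on the $p$-variation, $1\le p<2$, it holds if and only if $\omega(t)^{2-p}\log(1/t)\to0$.

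*AMS subject classifications:* 62B15, 62G07, 60F17.
*Keywords and phrases:* equivalence of experiments, monotone density, bounded variation, Dini–Lipschitz condition.

## 1 Introduction and statements of main results

Let $X_1,\dots,X_n$ be independent with a density $f$ on $(0,1)$ belonging to a class $\mathcal F$. All densities below are positive and left continuous. Write $\phi_f=\log f$ and

$$\psi_{0,f}=f-1,\qquad \psi_{1,f}=\phi_f-\int_0^1\phi_f,\qquad \psi_{2,f}=2\sqrt f-2. \tag{1}$$

Let $E_{0,n}$ be the experiment of observing the sample. For $i=1,2$ let $E_{i,n}$ be that of observing

$$Y(t)=\int_0^t\psi_{i,f}(s)\,ds+n^{-1/2}W(t),\qquad 0\le t\le1, \tag{2}$$

where $W$ is a Wiener process. Since $\int\psi_{1,f}=0$, replacing $W$ by a Brownian bridge in $E_{1,n}$ gives an equivalent experiment. Put

$$\Delta_{i,n}(\mathcal F)=\Delta(E_{0,n},E_{i,n}),$$

where $\Delta$ is the deficiency distance (Le Cam and Yang (1990)), with total variation measured by the supremum over events. By the probability integral transformation, $f$ may also be read as the likelihood ratio with respect to any fixed density on the line.

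For $p\ge1$ let $V_p(\phi)=\sup\{\sum|\phi(t_l)-\phi(t_{l-1})|^p\}^{1/p}$ be the $p$-variation. Mason (2001, Propositions 2.4 and 2.5) derived the following from the Komlós, Major and Tusnády (1975) approximation and its weighted refinement. Here $U$ is uniform on $(0,1)$.

**Theorem 1.1 (Mason)** *Suppose that $1\in\mathcal F_n$ and that, uniformly over $f\in\mathcal F_n$,*

$$n\,|E\phi_f(U)+\tfrac12\mathrm{Var}\,\phi_f(U)|\to0,\qquad \mathrm{Var}\,\phi_f(U)=O(\gamma_n^2). \tag{3}$$

*Then $\Delta_{1,n}(\mathcal F_n)\to0$ in each of the following cases.*

*(i) $\gamma_n=o(n^{-1/3})$ and $V_1(\phi_f)=O(\gamma_n)$ uniformly.*

*(ii) $\gamma_n=n^{-1/2}$ and, for some $0<\nu<1/2$, the measures $\gamma_n^{-1}(s(1-s))^\nu|d\phi_f(s)|$ are uniformly bounded and tight, in the sense of his conditions (44)–(47).*

These hypotheses concern variation, whereas the standard equivalence theorems concern smoothness. For densities bounded away from zero, Nussbaum (1996) proved that $\Delta_{2,n}\to0$ on Hölder balls of order greater than $1/2$. Brown and Zhang (1998) showed that this fails at order $1/2$. Brown, Carter, Low and Zhang [BCLZ] (2004) obtained equivalence for classes compact in both of the Besov spaces $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. Ray and Schmidt-Hieber (2018) found the order of $\Delta_{2,n}$ for Hölder exponents in $(1/2,1]$, allowing small densities. None of these theorems covers a total variation ball, or even a general equicontinuous family of monotone densities.

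Our aim is to find out how far a bound on the variation can carry the Gaussian approximation. We begin with the radii in Theorem 1.1. For $0\le\nu<1/2$ and $0<\gamma\le1$ let

$$\mathcal W_\nu(\gamma)=\Big\{f\le e:\ \int_0^1(s(1-s))^\nu\,|d\phi_f(s)|\le\gamma\Big\}.$$

The bound $f\le e$ is automatic if $\nu=0$. Set

$$\eta=\begin{cases}\gamma\sqrt{\log n},&\nu=0,\\ \gamma n^\nu,&\nu>0,\end{cases}\qquad\qquad \zeta=\gamma^{4/3}n^{1/6}. \tag{4}$$

**Theorem 1.2** *Fix $0\le\nu<1/2$. There are positive constants $c,C,n_0$ such that for $n\ge n_0$ and $n^{-1/2}\le\gamma\le1$*

$$c\min(1,\eta)\le\Delta_{2,n}(\mathcal W_\nu(\gamma))\le C\eta, \tag{5}$$

$$c\min(1,\eta+\zeta)\le\Delta_{1,n}(\mathcal W_\nu(\gamma))\le C(\eta+\zeta), \tag{6}$$

*where for $\nu=0$ the lower bounds are asserted only for $\gamma\ge n^{-1/4}$. In particular, for any sequence $0<\gamma_n\le1$,*

$$\Delta_{1,n}(\mathcal W_\nu(\gamma_n))\to0\quad\text{if and only if}\quad\gamma_n=o\big(n^{-\max(\nu,\,1/8)}\big).$$

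Condition (3) is not assumed. For $\nu>0$ the restriction $f\le e$ takes its place, so Theorem 1.2 contains part (i) of Theorem 1.1 but does not formally contain part (ii).

When $\nu=0$ the radius allowed by (5) shrinks only logarithmically. This suggests that very little continuity should suffice on a ball of fixed radius. Let $\mathcal V_p(v)=\{f:V_p(\phi_f)\le v\}$, and note that $|\phi_f|\le v$ on this class. Say that a function has *at most $k$ turns* if $(0,1)$ splits into at most $k+1$ intervals on each of which it is monotone. Let $\mathcal M_k(v)$ consist of the members of $\mathcal V_1(v)$ with at most $k$ turns. Thus $\mathcal M_0(v)$ is the class of monotone densities with $\sup f/\inf f\le e^v$. For a concave nondecreasing $\omega$ with $\omega(0+)=\omega(0)=0$, let

$$\mathcal C(\omega)=\{f:\ |\phi_f(s)-\phi_f(t)|\le\omega(|s-t|)\text{ for all }s,t\}.$$

**Theorem 1.3** *Fix $0<v<\infty$ and such an $\omega$.*

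*(i) $\Delta_{2,n}(\mathcal M_0(v)\cap\mathcal C(\omega))\to0$, with no further condition on $\omega$.*

*(ii) For fixed $k\ge1$, $\Delta_{2,n}(\mathcal M_k(v)\cap\mathcal C(\omega))\to0$ if and only if*

$$\omega(t)^2\log(1/t)\to0\quad\text{as }t\downarrow0.$$

*The same criterion holds for the subclass of unimodal densities.*

*(iii) For $1\le p<2$, $\Delta_{2,n}(\mathcal V_p(v)\cap\mathcal C(\omega))\to0$ if and only if*

$$\omega(t)^{2-p}\log(1/t)\to0\quad\text{as }t\downarrow0.$$

By (i), density estimation and white noise are asymptotically equivalent on every uniformly equicontinuous family of monotone densities bounded away from zero. For $p=1$ the criterion in (iii) is the Dini–Lipschitz condition. The sufficiency statements come from the next inequality, which allows jumps.

**Theorem 1.4** *Let $1\le p<2$, $v\le v_0<\infty$, $n\ge2$ and $n^{-1/2}\le w\le\min(v,1)$. Suppose that every $f\in\mathcal F$ satisfies*

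$$|\phi_f(s)-\phi_f(t)|\le w\quad\text{whenever}\quad|s-t|\le\delta:=\frac{\log n}{nw^2}. \tag{7}$$

*Then, with $C$ depending only on $p$ and $v_0$,*

$$\Delta_{2,n}^2(\mathcal F)\le Cv^pw^{2-p}\log n\qquad\text{if }\mathcal F\subset\mathcal V_p(v), \tag{8}$$

$$\Delta_{2,n}^2(\mathcal F)\le C\{vw\log(e/w)+kw^2\log n\}\qquad\text{if }\mathcal F\subset\mathcal M_k(v),\ k\ge0. \tag{9}$$

**Remark 1.1** The factor $\log n$ is caused by narrow peaks. Locating a peak among many possible sites involves deviations of order $\sqrt{\log n}$ standard deviations. At that depth the square root of a count is no longer close enough to normal. A monotone density cannot hide a peak, and $\log n$ disappears from the bound (9) when $k=0$.

**Remark 1.2** We borrow localization by sample splitting from Nussbaum (1996), and the invertible dyadic quantile map from BCLZ (2004). Localization in $L_4$ appears in Ray and Schmidt-Hieber (2018). Bounding a deficiency below by counting correct guesses follows the approach of Brown and Zhang (1998). The main additional ingredients here are the interpolation bound (17), the $L_4$ risk bounds matched to it, and the peak construction of Lemma 4.3.

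## 2 Examples of what the theorems give

### 2.1 Neighborhoods with monotone likelihood ratio

Mason writes his log-likelihood ratios as differences of two monotone functions. Dropping one of the two changes the answer.

**Proposition 2.1.** *There are universal constants $c,C>0$ such that, for all large $n$,*

$$c\gamma\le\Delta_{2,n}(\mathcal M_0(\gamma))\le C\gamma\sqrt{\log(e/\gamma)},\qquad n^{-1/2}\le\gamma\le1,$$

$$c\min(1,\gamma\sqrt{\log n})\le\Delta_{2,n}(\mathcal M_1(\gamma))\le C\gamma\sqrt{\log n},\qquad n^{-1/4}\le\gamma\le1.$$

The upper bounds are (9) with $v=w=\gamma$, and the lower bounds follow from Lemmas 4.2 and 4.3 below. Hence monotone neighborhoods are asymptotically equivalent to $E_{2,n}$ exactly when their radius tends to zero, however slowly. A single turn already costs as much as the whole variation ball. The two bounds in the first line differ by a logarithmic factor, which we do not examine here.

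### 2.2 Hölder classes of any positive order

Take $w$ in (8) to be a sufficiently large multiple of $(n^{-1}\log n)^{\beta/(2\beta+1)}$. This gives the following.

**Proposition 2.2.** *Fix $v,L>0$ and $0<\beta\le1$, and let $\omega(t)=Lt^\beta$. Then*

$$\Delta_{2,n}^2(\mathcal V_1(v)\cap\mathcal C(\omega))=O\big((n^{-1}\log n)^{\beta/(2\beta+1)}\log n\big).$$

So bounded variation removes the barrier at $\beta=1/2$. For small $\epsilon>0$ this class contains the decreasing density proportional to $1-\epsilon t^\beta$. Its orthonormal Haar coefficient $\theta_j$ on $(0,2^{-j}]$ has order $2^{-j(\beta+1/2)}$. If $\beta\le1/4$, then $\sum2^{3j}\theta_j^4=\infty$, and this density lies outside the space $B^{1/2}_{4,4}$ required by BCLZ.

In the other direction, a $\beta$-Hölder function has finite $1/\beta$-variation. Theorem 1.3 (iii) therefore contains Nussbaum's theorem.

## 3 Proof of Theorem 1.4

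From now on $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$, $\nu$ and $v_0$. Since $w\ge n^{-1/2}$, we may assume in Theorem 1.4 that $n$ is large. We write $\Phi$ for the standard normal distribution function and $\mathrm{KL}$ for the Kullback–Leibler divergence.

Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. For an interval $I$ with left and right halves $I^-$ and $I^+$, let $u_I$ be the average of $u$ over $I$, and put

$$h_I=1_{I^-}-1_{I^+},\qquad a_I(u)=\tfrac12(u_{I^-}-u_{I^+}).$$

Then $u=\int u+\sum_Ia_I(u)h_I$ is the Haar expansion. Since $|a_I(u)|$ is at most the oscillation of $u$ on $I$,

$$\sum_{I\in\mathcal D_j}|a_I(u)|^p\le V_p(u)^p. \tag{10}$$

### 3.1 A local comparison

**Fact 3.1** (Zubkov and Serov (2013)). *Let $X$ be binomial $(m,\pi)$ with $0<\pi<1$, and put*

$$r(l)=\mathrm{sgn}(l-m\pi)\Big\{2l\log\frac l{m\pi}+2(m-l)\log\frac{m-l}{m-m\pi}\Big\}^{1/2}.$$

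*Then $P\{X\le l-1\}\le\Phi(r(l))\le P\{X\le l\}$ for $1\le l\le m-1$.*

Let $\kappa_m(z)$ be the $\Phi(z)$-quantile of the binomial $(m,1/2)$ law. We need the following form of Tusnády's inequality (cf. Carter and Pollard (2004)):

$$|2\kappa_m(z)-m-\sqrt m\,z|\le C(1+|z|^3/\sqrt m),\qquad m\ge1. \tag{11}$$

This is trivial for bounded $m$ and for $|z|\ge\sqrt m/4$. For the remaining case put $y=(2l-m)/\sqrt m$, so that $|r(l)|\ge|y|$ and $r(l)=y+O(|y|^3/m)$. Fact 3.1 shows that $l=\kappa_m(z)$ satisfies $2\le l\le m-2$ and $r(l-1)\le z\le r(l+1)$, and (11) follows.

Let $X$ be binomial $(m,(1+d)/2)$. Given $X$, draw $Z$ from the standard normal law conditioned on $\{z:\kappa_m(z)=X\}$. Call the law of $Z$ $R_{m,d}$. The next lemma is a divergence version of a Hellinger bound of BCLZ.

**Lemma 3.1.** *For $m\ge0$, $|d|\le d_0<1$ and $\theta\in\mathbb R$,*

$$\mathrm{KL}(R_{m,d}\,\|\,N(\theta,1))\le C(d_0)\,(d^21\{m\ge1\}+md^4)+(\theta-\sqrt m\,d)^2.$$

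*Proof.* The case $m=0$ is clear. Let $m\ge1$ and $b=\sqrt m\,d$. Relative to $N(0,1)$, the laws $R=R_{m,d}$ and $R'=N(b,1)$ have densities

$$\ell(z)=(1+d)^{\kappa_m(z)}(1-d)^{m-\kappa_m(z)},\qquad \ell'(z)=e^{bz-b^2/2}.$$

Both have second moment at most $e^{b^2}$. By the Cauchy–Schwarz inequality, each law gives $\{|z|>t\}$ probability at most $\sqrt2\exp(b^2/2-t^2/4)$. Each therefore has sixth moment at most $C(1+b^6)$.

By (11), $T=\log(\ell/\ell')$ satisfies

$$|T|\le C\{|d|(1+|z|^3/\sqrt m)+\sqrt m\,|z||d|^3+md^4\}.$$

So the $L_2$ norm of $T$ under either law is at most $C\rho$, where $\rho=|d|+md^4$. We have

$$\mathrm{KL}(R\|R')=E_RT=E_{R'}(Te^T-e^T+1)\le\tfrac12(E_RT^2+E_{R'}T^2).$$

Hence $\mathrm{KL}(R\|R')\le C\min(\rho,\rho^2)\le C(d^2+md^4)$. Finally,

$$\mathrm{KL}(R\|N(\theta,1))=\mathrm{KL}(R\|R')+(b-\theta)(EZ-b)+\tfrac12(\theta-b)^2.$$

The choice $\theta=EZ$ shows that $(EZ-b)^2\le2\mathrm{KL}(R\|R')$. So for any $\theta$ the right side is at most $2\mathrm{KL}(R\|R')+(\theta-b)^2$. □

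**Proposition 3.1.** *Let $g$ be a density with $|\phi_g|\le v_0$ and distribution function $G$. There are Markov kernels from $E_{0,n}$ to $E_{2,n}$ and back, depending only on $n$ and $g$, with the following property. At every $f$ with $|\phi_f|\le v_0$, their squared total variation errors are at most*

$$C\{n\|f-g\|_4^4+S_n(q)\}, \tag{12}$$

*where $q=(f/g)\circ G^{-1}$ and*

$$S_n(q)=\sum_{j\ge0}\min(1,n2^{-j})\sum_{I\in\mathcal D_j}a_I(q)^2.$$

*Proof.* The variables $G(X_l)$ have density $q$. Likewise $\int_0^{G^{-1}(s)}\sqrt g\,(dY+2\,dt)$ is a white noise observation with drift $2\sqrt q$. Both transformations are invertible, $|\log q|\le2v_0$, and $u=q-1$ satisfies $\|u\|_4\le C\|f-g\|_4$. It is therefore enough to compare the two experiments at $q$, using kernels that do not depend on $q$.

Replacing the drift $2\sqrt q-2$ by $u$ costs at most $\sqrt n\,\|(\sqrt q-1)^2\|_2\le\sqrt n\,\|u\|_4^2$ in total variation. Since $\int u=0$, white noise with drift $u$ is equivalent to its standardized Haar coefficients. These are independent $N(\theta_I,1)$ variables, where $\theta_I=\sqrt{n|I|}\,a_I$ and $a_I=a_I(q)$.

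Let $N_I$ be the number of sample points in $I$, and list the dyadic intervals level by level. Given the earlier splits, $N_{I^-}$ is binomial $(N_I,(1+d_I)/2)$ with $d_I=a_I/q_I$. Here $|d_I|\le d_0(v_0)<1$. Draw $Z_I$ from the standard normal law conditioned on $\kappa_{N_I}(z)=N_{I^-}$. The chain rule and Lemma 3.1 bound the divergence of the law of $(Z_I)$ from $\bigotimes N(\theta_I,1)$ by

$$C\sum_IE\big\{d_I^21\{N_I\ge1\}+N_Id_I^4+d_I^2(q_I\sqrt{n|I|}-\sqrt{N_I})^2\big\}.$$

Now $EN_I=n|I|q_I$ and $E(\sqrt{N_I}-\sqrt{EN_I})^2\le\min(1,2EN_I)$. So this sum is at most

$$CS_n(q)+Cn\sum_I|I|(a_I^4+u_I^2a_I^2).$$

Telescoping the identity $\frac12\{(x+a)^4+(x-a)^4\}-x^4=6x^2a^2+a^4$ over the dyadic tree gives

$$\sum_I|I|(6u_I^2a_I^2+a_I^4)=\|u\|_4^4.$$

Pinsker's inequality now yields (12) in one direction.

Conversely, $(Z_I)$ determines all the counts through $N_{I^-}=\kappa_{N_I}(Z_I)$. It thus determines the sample points, which we list in random order. This kernel undoes the first one in law. Since kernels contract total variation, it obeys the same bound. □

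To choose $g$ from the data, put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

**Lemma 3.2.** *Let $i,j\in\{0,1,2\}$. Suppose that for $n'=n_1,n_2$ and each $g$ in a countable set there are kernels from $E_{i,n'}$ to $E_{j,n'}$ and back, with errors at $f$ at most $\epsilon(f,g)$. Suppose also that each of $E_{i,n_1}$ and $E_{j,n_2}$ admits an estimator $\hat g$ with values in this set and $\sup_fE_f\epsilon(f,\hat g)\le\epsilon$. Then $\Delta(E_{i,n},E_{j,n})\le2\epsilon$.*

*Proof.* By sufficiency, $E_{i,n}$ and $E_{j,n}$ are equivalent to the two ends of the chain

$$E_{i,n_1}\otimes E_{i,n_2},\qquad E_{i,n_1}\otimes E_{j,n_2},\qquad E_{j,n_1}\otimes E_{j,n_2}.$$

Neighbors in the chain have a common factor. Compute $\hat g$ from that factor and apply the corresponding kernel to the other one. Each step costs at most $\epsilon$ in either direction. □

### 3.2 Estimation in $L_4$

For real $n\ge2$, an *observation of $\psi$ of size $n$* is a family $Y(h)=\int h\psi+\xi(h)$, linear in the bounded function $h$, such that

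$$P\{|\xi(h)|\ge x\}\le2\exp\Big(-\frac{cnx^2}{\|h\|_2^2+x\|h\|_\infty}\Big),\qquad x>0. \tag{13}$$

If $f$ is bounded and $n'\ge n/5$, then $E_{i,n'}$ provides such an observation of $\psi_{i,f}$. For $i=0$ this is Bernstein's inequality. For an interval $J$, (13) gives

$$\{E\xi(1_J)^4\}^{1/4}\le C\sqrt{|J|/n}\qquad\text{if }|J|\ge1/n, \tag{14}$$

$$P\{|\xi(1_J)|>C_1\sqrt{|J|\log n/n}\}\le n^{-5}\qquad\text{if }|J|\ge(\log n)/n. \tag{15}$$

Let $0<w\le\min(v,1)$, and let $\delta$ be as in (7). In the next two lemmas $\psi$ belongs to a known class $\Psi$ whose members satisfy

$$\|\psi\|_\infty\le C,\qquad V_p(\psi)\le Cv,\qquad|\psi(s)-\psi(t)|\le Cw\ \text{ for }|s-t|\le\delta. \tag{16}$$

If $\delta\ge1$, we assume in addition that $\|\psi\|_\infty\le Cw$.

**Lemma 3.3.** *An observation of size $n$ yields an estimator with*

$$nE\|\hat\psi-\psi\|_4^4\le Cv^pw^{2-p}\log n.$$

*Proof.* If $\delta\ge1$, take $\hat\psi=0$ and use $nw^4\le w^2\log n$.

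Otherwise we use a multiresolution fit (cf. Davies and Kovac (2001)). From a countable $L_1$-dense subset of $\Psi$ choose $\hat\psi$ such that

$$\Big|Y(1_I)-\int_I\hat\psi\Big|\le2C_1\sqrt{|I|\log n/n}\qquad\text{for all dyadic }I\text{ with }|I|\ge\delta.$$

Put $\hat\psi=0$ if there is no such function. By (15), outside an event of probability $Cn^{-4}$ one exists, and $u=\hat\psi-\psi$ satisfies $|u_I|\le Cw\sqrt{\delta/|I|}$ for these $I$. The exceptional event contributes $Cn^{-3}$ to the left side of the assertion, which is negligible because $nw^2>\log n$.

Using (16) for the shorter intervals, we get $|a_I(u)|\le Cw\min\{1,(2^j\delta)^{1/2}\}$ for all $I\in\mathcal D_j$. Hence, by (10),

$$\Big\|\sum_{I\in\mathcal D_j}a_I(u)h_I\Big\|_4^4\le C\delta v^pw^{4-p}\min\{(2^j\delta)^{-1},(2^j\delta)^{1-p/2}\}.$$

As $p<2$, the fourth roots of these bounds sum geometrically. Also $(\int u)^4\le C\delta^2w^4$. Thus

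$$n\|u\|_4^4\le Cn\delta v^pw^{4-p}=Cv^pw^{2-p}\log n.\qquad\square$$

**Lemma 3.4.** *Let $p=1$ and $w\ge n^{-1/2}$, and suppose that each $\psi\in\Psi$ has at most $k$ turns. Two independent observations $Y,Y'$ of size $n$ yield an estimator with*

$$nE\|\hat\psi-\psi\|_4^4\le C(vw+kw^2\log n).$$

*Proof.* Divide $(0,1)$ into $K=\lfloor nw^2\rfloor$ equal cells $J_i$. Let $x_i$ be the average of $\psi$ on $J_i$, and let $y_i=KY(1_{J_i})$. By (16), the step function $\bar\psi$ with values $x_i$ satisfies

$$n\|\psi-\bar\psi\|_4^4\le CnK^{-1}vw^3\le Cvw.$$

By (14), a sum of $l$ consecutive errors $y_i-x_i$ has $L_4(P)$ norm at most $Cw\sqrt l$.

*Step 1: one monotone run.* This is the familiar min–max argument of isotonic regression; see Zhang (2002). Suppose $x_1\ge\dots\ge x_{K'}$, and put $v'=x_1-x_{K'}$. Define

$$\hat x_i=\min_{a\le i}\ \max_{b\le K'+1-i}\ \frac{y_{i-a+1}+\dots+y_{i+b-1}}{a+b-1},$$

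where $a$ and $b$ range over $\{1,2,4,\dots\}$. Let $l\le\min(i,K'+1-i)$ be a power of two. Take $a=l$ for an upper bound and $b=l$ for a lower bound. Splitting each sum of errors at $i$, we obtain

$$\{E(\hat x_i-x_i)^4\}^{1/4}\le(x_{i-l+1}-x_{i+l-1})+Cw\Big(\frac1{\sqrt l}+\sum_{b=1,2,4,\dots}\frac{\sqrt b}{l+b}\Big).$$

The last term is at most $Cw/\sqrt l$. Let $l_i$ be the largest admissible $l$ with $x_{i-l+1}-x_{i+l-1}\le w/\sqrt l$. Then $E(\hat x_i-x_i)^4\le Cw^4l_i^{-2}$.

If $l_i=l$, then either $\min(i,K'+1-i)<2l$ or $x_{i-2l+1}-x_{i+2l-1}>w/\sqrt{2l}$. These differences sum over $i$ to at most $4lv'$. So at most $C(l+l^{3/2}v'/w)$ indices have $l_i=l$. Summing over $l$ gives

$$\sum_iE(\hat x_i-x_i)^4\le C(w^4+v'w^3).$$

*Step 2: candidates.* The sequence $x_1,\dots,x_K$ splits into at most $2k+1$ monotone runs. For every possible such splitting and choice of directions, apply Step 1 to each run. This produces step functions $g_1,\dots,g_M$, where $\log(2M)\le C(1+k\log n)$. The one built on a correct pattern, say $g_*$, satisfies

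$$nE\|g_*-\psi\|_4^4\le C(vw+kw^2).$$

Let $\tilde\psi$ be the histogram computed from $Y$ on $\lfloor1/\delta\rfloor$ equal cells, or zero if $\delta\ge1$. By (15) and (16), $\|\tilde\psi-\psi\|_\infty\le C_2w$ outside an event of probability $Cn^{-4}$. Clip every candidate pointwise to $[\tilde\psi-C_2w,\tilde\psi+C_2w]$. Off that event, this does not increase its error. We truncate the final estimator at the bound in (16), so that the event costs only $Cn^{-3}$.

*Step 3: selection.* We use a tournament as in Birgé (2006), with test functions dual to the $L_4$ norm as in Goldenshluger (2009). Say that $j$ beats $i$ if $d=g_j-g_i$ satisfies

$$Y'(d^3)\ge\tfrac12\int d^3(g_i+g_j).$$

In every pair, one member beats the other. Let $D_i=\max\{\|g_j-g_i\|_4:j\text{ beats }i\}$, and select a candidate minimizing $D_i$. It lies within $L_4$ distance $D_*$ of $g_*$.

Condition on $Y$. Suppose that $j$ beats $*$, and that $d=g_j-g_*$ has $\rho:=\|d\|_4\ge4\|g_*-\psi\|_4$. By Hölder's inequality the noise in $Y'$ then satisfies $\xi'(d^3)\ge\rho^4/4$. The clipping gives $\|d^3\|_2^2\le Cw^2\rho^4$ and $\|d^3\|_\infty\le Cw^3$. By (13), the event has probability at most $2\exp(-cn\rho^4/w^2)$. A union bound and integration yield

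$$nE(D_*^4\mid Y)\le Cn\|g_*-\psi\|_4^4+Cw^2\log(2M).$$

Together with Step 2 this proves the lemma. □

### 3.3 Completion of the proof

Let $f,g\in\mathcal F$, and let $q$ be as in Proposition 3.1. Put $A=v^pw^{2-p}$, with $p=1$ in the case of (9). We claim that

$$S_n(q)\le C\{A\log(e/w)+n\|f-g\|_4^4\}. \tag{17}$$

A time change preserves $p$-variation, so $V_p(q)\le Cv$. Since $G^{-1}$ is Lipschitz with constant $e^{v_0}$, (7) shows that $q$ oscillates by at most $Cw$ on intervals of length $1/(nw^2)$. Write $\Sigma_j=\sum_{I\in\mathcal D_j}a_I(q)^2$.

If $2^j\ge nw^2$, then (10) gives $\Sigma_j\le CA$. These levels contribute at most $CA\log(e/w)$ to $S_n(q)$.

If $2^j<nw^2$, we interpolate between (10) and $\sum_{I\in\mathcal D_j}a_I(q)^4\le2^j\|q-1\|_4^4$. With $\alpha=2/(4-p)<1$, Hölder's inequality gives

$$\Sigma_j\le Cv^{p\alpha}(2^j\|q-1\|_4^4)^{1-\alpha}.$$

The sum over these levels is at most

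$$CA^\alpha(n\|q-1\|_4^4)^{1-\alpha}\le C(A+n\|f-g\|_4^4).$$

This proves (17).

For $i=0,2$ the functions $\psi_{i,f}$ satisfy (16) and have the same turns as $f$. Their absolute values are bounded by their oscillations, which supplies the extra condition when $\delta\ge1$. So Lemmas 3.3 and 3.4 apply in $E_{0,n_1}$ and in $E_{2,n_2}$. For Lemma 3.4 we split each of these experiments once more.

Given $\hat\psi$, choose $\hat g$ in a countable $L_4$-dense subset of $\mathcal F$ so as to minimize $\|\psi_{i,\hat g}-\hat\psi\|_4$ up to $1/n$. Then

$$\|\hat g-f\|_4\le C(\|\hat\psi-\psi_{i,f}\|_4+1/n). \tag{18}$$

Combining (12), (17), (18) and Lemma 3.2 gives (8) and (9). For (8) we also use $\log(e/w)\le C\log n$. □

## 4 Proofs of Theorems 1.2 and 1.3

### 4.1 Three lower bounds

Recall that $\Delta$ does not increase when the parameter set is restricted. It also bounds the difference between the Bayes risks of two experiments for any loss with values in $[0,1]$.

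**Lemma 4.1.** *Let two experiments be indexed by $\theta=(\theta_1,\dots,\theta_m)$, uniformly distributed on a finite product set. Suppose that:*

*(a) The first has a sufficient statistic with $m$ independent components, the $l$-th depending on $\theta_l$ only. The best probability of guessing each $\theta_l$ is $\pi\in[1/4,3/4]$.*

*(b) In the second, some rule has a number of correct guesses whose law is within total variation $\beta$ of a law that stochastically dominates binomial $(m,\pi')$, where $\pi'\ge\pi$.*

*Then their distance is at least $c\min\{1,\sqrt m(\pi'-\pi)\}-\beta$.*

*Proof.* Write $B(m,x)$ for a binomial variable. In the first experiment the posterior is a product measure. Given the data, the number of correct guesses is therefore stochastically largest for the coordinatewise Bayes rule. For that rule its unconditional law is binomial $(m,\pi)$.

Use the loss that equals one when fewer than $l=\lceil m\pi\rceil$ guesses are correct. By Stirling's formula,

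$$\frac d{dx}P\{B(m,x)\ge l\}=mP\{B(m-1,x)=l-1\}\ge c\sqrt m$$

for $\pi\le x\le\pi+1/(8\sqrt m)$. Integration gives the assertion. □

The first bound quantifies the classical fact that jumps produce Poisson limits (Ibragimov and Has'minskii (1981)).

**Lemma 4.2.** *Let $f_a=(1+a1_{(0,1/n]})/(1+a/n)$. There is an $a_0>0$ such that, for all large $n$, $0<a\le a_0$ and $i=1,2$,*

$$\Delta_{i,n}(\{1,f_a\})\ge ca.$$

*Proof.* Put $u=f_a-1$, so that $n\|u\|_2^2\le a^2$. Under the uniform density, the likelihood ratio $\prod(1+u(X_l))$ differs from $1+\sum u(X_l)$ by a variable with second moment

$$(1+\|u\|_2^2)^n-1-n\|u\|_2^2\le Ca^4.$$

Moreover $\sum u(X_l)=a(N-1)/(1+a/n)$, where $N$ is binomial $(n,1/n)$, and $E|N-1|=2(1-1/n)^n\le2/e$. So the two laws in $E_{0,n}$ are at total variation distance at most $a/e+Ca^2$.

In $E_{i,n}$ the corresponding distance is

$$2\Phi(\tfrac12\sqrt n\,\|\psi_{i,f_a}\|_2)-1=\frac a{\sqrt{2\pi}}\{1+O(a+1/n)\}.$$

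The two distances differ by at most $2\Delta_{i,n}$, and $\sqrt{2\pi}<e$. □

**Lemma 4.3.** *Let $n$ be large, $\frac13n^{-1/4}\le a\le(\log n)^{-1/2}$ and $1\le m\le n^{1/30}$. There is a finite class $\mathcal P$ of step densities such that*

$$\Delta_{2,n}(\mathcal P)\ge c\min\{1,a\sqrt{m\log n}\}.$$

*Each $f\in\mathcal P$ has at most $2m+1$ jumps and steps of length at least $1/n$. Moreover $V_1(\phi_f)\le3ma$ and $\sup\phi_f-\inf\phi_f\le2a$. If $m=1$, each $f$ is unimodal.*

*Proof.* Put $M=\lceil n^{1/8}\rceil$ and $\mu=\sqrt{2\log M}$. Define $\lambda$ and $\lambda'=(1+a)\lambda$ by

$$2\sqrt{\lambda'}-2\sqrt\lambda=\mu.$$

Then $\mu/\sqrt\lambda\sim a\to0$ and $mM\lambda/n\le n^{-1/3}$.

In $(1/4,1/3)$ place $m$ consecutive blocks, each consisting of $M$ consecutive cells of length $\lambda/n$. For $\theta\in\{1,\dots,M\}^m$, let $f_\theta$ equal $1+a$ on the $\theta_l$-th cell of the $l$-th block, for each $l$. Let it equal $1-2am\lambda/n$ on $(1/2,1)$, and $1$ elsewhere. These densities have the stated shape properties.

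*The Gaussian experiment.* The standardized cell increments are sufficient. They are independent and normal with unit variance, and the mean is raised by $\mu$ in the chosen cells. Let $Z^*$ be the maximum of independent standard normal variables $Z_1,\dots,Z_{M-1}$. The best probability of guessing $\theta_l$ is

$$\pi=E\Phi(\mu-Z^*).$$

This tends to $1/2$, because $Z^*-\mu\to0$ in probability. Normal tail bounds also give

$$P\{Z^*\notin[3\mu/4,2\mu]\}\le\exp(-M^{1/3})+M^{-3}=o(a). \tag{19}$$

*The sampling experiment.* In each block, guess a cell with the largest count. The union of all the cells has probability at most $2n^{-1/3}$. A binomial $(n,x)$ law is within total variation $x$ of the Poisson law with the same mean (Barbour and Hall (1984)). Hence the cell counts are jointly within $2n^{-1/3}$ of independent Poisson variables with means $\lambda$ or $\lambda'$.

Let $\pi'$ be the probability that a Poisson $(\lambda')$ variable strictly exceeds $M-1$ independent Poisson $(\lambda)$ variables. We show that

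$$\pi'\ge\pi+ca\mu. \tag{20}$$

Put $r_\lambda(x)=\mathrm{sgn}(x-\lambda)\{2(x\log(x/\lambda)-x+\lambda)\}^{1/2}$. The Poisson limit of Fact 3.1 shows that a Poisson $(\lambda)$ variable $N$ satisfies

$$\Phi(r_\lambda(x-1))\le P\{N\le x\}\le\Phi(r_\lambda(x+1)),\qquad x\ge2. \tag{21}$$

If $y=2\sqrt x-2\sqrt\lambda=o(\sqrt\lambda)$, Taylor's formula gives

$$r_\lambda(x)=y+\frac{y^2}{12\sqrt\lambda}+O(|y|^3/\lambda). \tag{22}$$

Realize the $M-1$ counts as quantile transforms of $Z_1,\dots,Z_{M-1}$, and condition on $Z^*=z\in[3\mu/4,2\mu]$. Define $x$ by $r_\lambda(x)=z$, so that $y\sim z$. By (21), all these counts are at most $x+1$. The chosen cell therefore wins with conditional probability at least $\Phi(-r_{\lambda'}(x+2))$.

Now $2\sqrt{x+2}-2\sqrt{\lambda'}=y-\mu+O(\lambda^{-1/2})$. Apply (22) at both $\lambda$ and $\lambda'$, and use $\lambda'\ge\lambda$. Uniformly in $z$, for large $n$,

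$$r_{\lambda'}(x+2)-(z-\mu)\le\frac{(y-\mu)^2-y^2}{12\sqrt\lambda}+O\Big(\frac1{\sqrt\lambda}+\frac{\mu^3}\lambda\Big)\le-\frac{c\mu^2}{\sqrt\lambda}\le-ca\mu.$$

Here we used $2y-\mu\ge\mu/3$, $\mu\to\infty$ and $\mu/\sqrt\lambda\to0$. By (19) it follows that

$$\pi'\ge E\Phi(\mu-Z^*+ca\mu)-o(a).$$

Since $a\mu\le1$ and $P\{|Z^*-\mu|\le1\}\to1$, this proves (20). Now apply Lemma 4.1 with $\beta=2n^{-1/3}=o(a)$. □

**Lemma 4.4.** *For $n^{-1/2}\le\gamma\le1$, the two Gaussian experiments indexed by $\mathcal V_1(\gamma)$ satisfy*

$$\Delta(E_{1,n},E_{2,n})\ge c\min(1,\zeta).$$

*Proof.* Let $m=\lceil(n\gamma^2)^{1/3}\rceil$ and $\tau=\gamma/(16m)$. Divide $(0,1/2]$ into $m$ equal cells $J_l$. For $\theta\in\{-1,1\}^m$ put

$$f_\theta=(1+\gamma/8)(1+\tau\theta_lh_{J_l})\ \text{ on }J_l,\qquad f_\theta=1-\gamma/8\ \text{ on }(1/2,1).$$

Then $V_1(\log f_\theta)\le2\,\mathrm{artanh}(\gamma/8)+4m\,\mathrm{artanh}\,\tau\le\gamma$.

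In $E_{i,n}$ the standardized integrals $\int h_{J_l}\,dY$ are sufficient. They are independent $N(\theta_l\mu_i,1)$ variables, where

$$\mu_1=\sqrt{\frac n{2m}}\,\mathrm{artanh}\,\tau,\qquad\mu_2=\sqrt{\frac n{2m}}\sqrt{1+\gamma/8}\,\big(\sqrt{1+\tau}-\sqrt{1-\tau}\big).$$

Both lie in $[c,1/2]$, and $\mu_2/\mu_1\ge(1+\gamma/18)/(1+\tau^2)\ge1+c\gamma$. Apply Lemma 4.1 with $\pi=\Phi(\mu_1)$ and $\pi'=\Phi(\mu_2)$, and note that $\gamma\sqrt m\ge\zeta$. □

### 4.2 Proof of Theorem 1.3

Put $w_n=\max\{\omega(n^{-1/2}),n^{-1/5}\}$. For large $n$ we have $w_n\le\min(v,1)$ and $(\log n)/(nw_n^2)\le n^{-1/2}$. So (7) holds on $\mathcal C(\omega)$ with $w=w_n$. Since $w_n\log(e/w_n)\to0$, Theorem 1.4 gives (i) and the sufficiency in (ii) and (iii).

For necessity, let $\sigma=2$ in case (ii) and $\sigma=2-p$ in case (iii). Suppose that $\omega(t_j)^\sigma\log(1/t_j)$ is bounded away from zero along some sequence $t_j\downarrow0$. Take

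$$n=\lfloor t_j^{-1/2}\rfloor,\qquad a=c_1(\log n)^{-1/\sigma}.$$

Let $m=1$ in case (ii) and $m=\lfloor c_2a^{-p}\rfloor$ in case (iii). Here $c_1$ and $c_2$ are small constants that may depend on $\omega$ and $v$. In both cases $ma^2\log n$ is bounded away from zero. By Lemma 4.3, so is $\Delta_{2,n}(\mathcal P)$.

Replace each jump of $f\in\mathcal P$ by a linear piece of length $t_j$ centered at the jump. The result is a density $\tilde f$ with $n\|\tilde f-f\|_2^2\le Cnmt_j\to0$. The laws in both experiments therefore change by $o(1)$ in total variation, uniformly over $\mathcal P$.

It remains to check that $\tilde f$ lies in the required class. If $c_1$ is small enough, concavity of $\omega$ gives

$$|\phi_{\tilde f}(s)-\phi_{\tilde f}(t)|\le Ca\min(1,|s-t|/t_j)\le\omega(|s-t|).$$

In case (ii), $\tilde f$ is unimodal and $V_1(\phi_{\tilde f})\le3a\le v$ for large $j$. In case (iii), $V_p(\phi_{\tilde f})^p\le(2a)^{p-1}\,3ma\le v^p$ if $c_2$ is small enough. □

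### 4.3 Proof of Theorem 1.2

We use one more known result, the $L_2$ rate of estimation under bounded variation (cf. Donoho and Johnstone (1998)).

**Fact 4.1.** *Let a drift $\psi$ with $V_1(\psi)\le v$, where $v$ is known, be observed in white noise of level $n^{-1/2}$. There is an estimator with*

$$nE\|\check\psi-\psi\|_2^2\le C\{1+(nv^2)^{1/3}\}.$$

To obtain this form, choose $2^{j_0}$ of order $1+(nv^2)^{1/3}$. Keep the empirical mean and the Haar coefficients up to level $j_0$. Soft-threshold the standardized coefficients of level $j_0+t$ at height $t$. A coefficient $\theta$ of that level then has risk at most $e^{-t^2/2}+2t|\theta|$. At level $j$ we have $\sum|\theta|\le v\sqrt{n2^{-j}}$, and summing over $t$ gives the bound.

**Lower bounds.** Note that $\mathcal V_1(\gamma)\subset\mathcal W_\nu(\gamma)$. By Lemma 4.4 and the triangle inequality,

$$\Delta_{1,n}\ge c\min(1,\zeta)-\Delta_{2,n}. \tag{23}$$

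We combine this with the upper bound in (5), which is proved independently below.

If $\nu>0$, then $f_a\in\mathcal W_\nu(\gamma)$ for $a=\min(a_0,\eta)$. Lemma 4.2 gives $\Delta_{i,n}\ge c\min(1,\eta)$ for $i=1,2$. Together with (23), this proves both lower bounds.

If $\nu=0$ and $\gamma\ge n^{-1/4}$, the lower bound in (5) is Lemma 4.3 with $m=1$ and $a=\min\{\gamma/3,(\log n)^{-1/2}\}$. For (6), monotonicity in $\gamma$ allows us to assume $\gamma\le n^{-1/8}$. Then $\zeta\le1$ and $\eta/\zeta\le n^{-1/12}\sqrt{\log n}$, so (23) applies.

**Upper bounds.** We may assume that $\eta$ is smaller than a fixed constant of our choice.

*Step 1: truncation.* Put

$$b(s)=\gamma\,\{\max(\min(s,1-s),1/n)\}^{-\nu}.$$

We reduce the problem to a class $\mathcal F$ on which

$$|\phi_f|\le Cb,\qquad V_1(\phi_f;[s,1-s])\le2b(s)\quad(0<s\le1/2). \tag{24}$$

For $\nu=0$ this already holds on $\mathcal W_0(\gamma)$.

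Let $\nu>0$. The variation of $\phi_f$ on $[s,1-s]$ is at most $2\gamma s^{-\nu}$. Let $f^*$ agree with $f$ on $[1/n,1-1/n]$, and extend it by its endpoint values. Then

$$n\|\phi_f-\log f^*\|_2^2\le Cn\gamma^2\int_0^{1/n}s^{-2\nu}\,ds\le C\eta^2.$$

Since $f,f^*\le e$, the same bound holds for $n\|\sqrt f-\sqrt{f^*}\|_2^2$. Normalizing $f^*$ at most doubles the distance between the square roots. So replacing $f$ by $f^*/\int f^*$ changes its law in each of the three experiments by at most $C\eta$.

Let $\mathcal F$ be the class of these normalized densities. It satisfies the second part of (24). In particular $|\phi_f-\phi_f(1/2)|\le2b\le2\eta$ on $\mathcal F$. As $\int b\le C\gamma$, the condition $\int f=1$ forces $|\phi_f(1/2)|\le C\gamma$. This gives the first part of (24).

*Step 2: proof of (5).* If $\nu>0$, choose $L$ with $2/n\le2^{-L}<4/n$. Partition $(0,1)$ into the interval $(0,2^{-L}]$, the intervals $(2^{-l-1},2^{-l}]$ for $1\le l<L$, and their reflections in $1/2$. If $\nu=0$, use the single interval $(0,1)$. For an interval $T$ of the partition, put

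$$n_T=n|T|,\qquad b_T=\gamma|T|^{-\nu}.$$

Let $\psi=\psi_{i,f}$, where $i\in\{0,1,2\}$. By (24), both $|\psi|$ and the variation of $\psi$ are at most $Cb_T$ on $T$. After rescaling $T$ to the unit interval, (13) holds with $n_T$ in place of $n$. Apply Lemma 3.3 on each $T$, with $p=1$ and $v=w=b_T$. We obtain an estimator, which may be clipped so that $|\hat\psi|\le Cb$, with

$$nE\|\hat\psi-\psi\|_4^4\le C\sum_Tb_T^2\log n_T\le C\eta^2. \tag{25}$$

For $\nu>0$ the last step uses $b_T=\eta n_T^{-\nu}$.

Let $f,g\in\mathcal F$. Since $G(s)$ is comparable to $s$ and $1-G(s)$ to $1-s$, the function $q-1$ also obeys the bounds (24), up to constants. Use the pointwise bound on the end intervals of $\mathcal D_j$ and the variation bound on the others. This gives $\sum_{I\in\mathcal D_j}|a_I(q)|\le C\gamma2^{j\nu}$, and hence

$$S_n(q)\le C\gamma^2\sum_{j\ge0}\min(1,n2^{-j})\,2^{2j\nu}\le C\eta^2.$$

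Proposition 3.1, (18), (25) and Lemma 3.2 now give the upper bound in (5).

*Step 3: proof of (6).* Put $\epsilon=\eta+\zeta$, and assume $\epsilon\le1$. It remains to show that $\Delta(E_{1,n},E_{2,n})\le C\epsilon$ on $\mathcal F$.

Let $\rho_f=\psi_{2,f}-\psi_{1,f}$. Adding a fixed function $r$ to the drift, or subtracting it, carries one Gaussian experiment to the other with error at most $\sqrt n\,\|\rho_f-r\|_2$. We let $r$ range over a countable dense subset of $L_2$. By Lemma 3.2, it suffices to find in each of the two half-sized experiments an estimator with

$$nE\|\hat\rho-\rho_f\|_2^2\le C\epsilon^2. \tag{26}$$

Let $\psi$ be the observed drift, and put $s_T=\sup_T|\psi|/b_T$. Then $\sum_Ts_T\le C$. This is immediate for $\nu=0$. For $\nu>0$, let $V_T$ be the variation of $\phi_f$ on the closure of $T$ in $(0,1)$. Since $\phi_f$ is constant on each side of $[1/n,1-1/n]$, the weighted variation bound gives $\sum_TV_T/b_T\le C$. Moreover

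$$\sup_T|\psi|\le C\Big(\gamma+\sum_{|T'|\ge|T|}V_{T'}\Big).$$

The assertion follows on summing the geometric weights $1/b_T$.

Apply Fact 4.1 on each $T$. The resulting estimator satisfies

$$nE\|\psi(\check\psi-\psi)\|_2^2\le C\sum_Ts_T^2\,(b_T^2+b_T^{8/3}n_T^{1/3})\le C\epsilon^2. \tag{27}$$

Indeed, $b_T\le\eta$. Also $b_T^{8/3}n_T^{1/3}$ is a constant times a power of $|T|\in[1/n,1]$, so it is at most $\max(\eta^{8/3},\zeta^2)$.

Let $\psi^*$ be $\check\psi$ clipped pointwise to $[-2|\hat\psi|,2|\hat\psi|]$. Then

$$(|\psi|+|\psi^*|)\,|\psi^*-\psi|\le C\{|\psi||\check\psi-\psi|+(\hat\psi-\psi)^2\}.$$

To see this, first suppose that $|\psi|/2\le|\hat\psi|\le2|\psi|$ at a given point. Then clipping does not increase the error there, and $|\psi^*|\le4|\psi|$. At all other points $|\psi|+|\psi^*|\le5|\hat\psi-\psi|$.

Since $\eta$ is small, $\psi$, $\hat\psi$ and $\psi^*$ take values in $[-1,1]$. By (25) and (27), every fixed smooth $\chi$ on $[-1,1]$ with $\chi'(0)=0$ therefore satisfies

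$$nE\|\chi(\psi^*)-\chi(\psi)\|_2^2\le C\epsilon^2. \tag{28}$$

If $\psi=\psi_{2,f}$, then $\rho_f=\chi_1(\psi)-\int\chi_2(\psi)$, where

$$\chi_1(x)=x-2\log(1+x/2),\qquad\chi_2(x)=\chi_1(x)+x^2/4.$$

Substituting $\psi^*$ for $\psi$ gives (26).

If $\psi=\psi_{1,f}$, put $\chi_3(x)=2e^{x/2}-2-x$ and $\chi_4(x)=e^x-1-x$. Then

$$\rho_f=\chi_3(\psi)+2e^{\psi/2}\Big\{\Big(1+\int\chi_4(\psi)\Big)^{-1/2}-1\Big\}.$$

Substitute $\psi^*$ in $\chi_3$ and $\chi_4$, and $\hat\psi$ in the factor $e^{\psi/2}$. The first two substitutions are controlled by (28). The quantity in braces is $O(\gamma^2)$. By (25), the third substitution contributes at most

$$Cn\gamma^4E\|\hat\psi-\psi\|_2^2\le C\gamma^4\sqrt n\,\eta=C\zeta^3\eta\le C\epsilon^2.$$

This proves (26), and with it (6).

The last assertion of the theorem follows because the classes increase with $\gamma$ and $\zeta=(\gamma n^{1/8})^{4/3}$. □
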